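# The Cost of Multidimensional Screening When Insurers Use the Number of Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a monopoly insurer facing CARA insurees with Poisson accidents and bounded random damages. Risk and risk aversion have a smooth positive density on a rectangle. Payments may depend on the whole accident history, with lotteries and without liability limits. We compute the profit lost relative to full information. When all accidents are observed and only one characteristic is private, this loss can be made arbitrarily small. When both are private it cannot. As exposure $n$ grows, it converges to an explicit positive constant that does not depend on the distribution of risk, while deductible menus lose an amount proportional to $n$. When accidents can be concealed, the loss is mean risk tolerance times $\log n$, up to a bounded term. We find that term, an entropy, if risk aversion is known or a positive dependence condition holds. We also obtain the exact rate and constant when monitoring improves at fixed stakes.

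## 1 Introduction

Aryal, Perrigne and Vuong (2016, hereafter APV) study insurees who privately know both their expected number of accidents and their risk aversion. Premium-deductible menus necessarily bunch such insurees. APV show that an analyst can nevertheless recover the joint distribution of the two characteristics, chiefly by using the number of claims. Aryal, Perrigne, Vuong and Xu (2024) build an estimator on this idea.

The insurer sees the number of claims too. If this variable lets the analyst overcome bunching, can the insurer use it for the same purpose? How much does private information still cost once it does? We answer these questions with the preferences and accident process of APV, without restricting the form of contracts. The cost is the full information profit less the supremum of attainable profits.

Let $a$ denote risk aversion, and let $n$ denote exposure, which multiplies the expected number of accidents. The full information profit is proportional to $n$. The cost is as follows in four scenarios.

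| | Risk aversion known | Both characteristics private |
|---|---|---|
| All accidents observed | $0$ for every $n$ | Positive, with limit $\mathrm E\big[\frac1a\log\frac1{q(a)}\big]$ |
| Accidents can be concealed | $\mathrm E[1/a]\log n+{}$explicit constant${}+o(1)$ | The same up to $O(1)$, and up to $o(1)$ under positive dependence |

The upper right cell is the main result. The function $q(\cdot)\in(0,1)$ depends only on the damage distribution. As $a\to0$ it tends to $\mathrm{Var}(D)/\mathrm E[D^2]$, where $D$ is the damage per accident. Thus the dispersion of damages determines the limiting cost, although damages say nothing about types. The limit is attained by deterministic contracts that are piecewise linear in the number of accidents.

Several strands of work are related. Stiglitz (1977) and Chade and Schlee (2012) analyze monopoly insurance with private risk and a single possible loss. Gershkov, Moldovanu, Strack and Zhang (2023) allow random losses under dual utility, with one-dimensional types, and obtain deductibles or coverage limits. Ghossoub, Li and Shi (2025) consider hidden risk attitudes under dual utility. Han and Li (2026) use compound Poisson losses and mean-variance preferences, with per-claim contracts and one private parameter at a time. Chade, Marone, Starc and Swinkels (2022) allow multidimensional types and vertically ordered contracts.

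The zero in the table adapts known ideas. Ex post signals can remove the rents of risk neutral agents (Crémer and McLean, 1988; Riordan and Sappington, 1988). Rare large penalties can do nearly as well with a known utility function (Mirrlees, 1999). Lotteries deter more risk averse mimickers (Arnott and Stiglitz, 1988; Miller, Wagner and Zeckhauser, 2013). Dionne and Lasserre (1985) eliminate adverse selection through experience rating over an infinite horizon, and Hosios and Peters (1989) study the underreporting of accidents. Frick, Iijima and Ishii (2023) obtain exponential convergence to the first best under moral hazard with known utility.

Our contribution is to show that signals and lotteries cannot be combined to remove the cost when both characteristics are private, and to determine the remaining cost asymptotically over all contracts. We know of no earlier result of this kind. Our contracts use mixtures of likelihood ratios, a device from sequential testing (Robbins, 1970). Our main lower bound combines an integrated envelope condition with the change of measure behind Stein's lemma.

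Section 2 sets up the model. Sections 3 and 4 treat observed and concealable accidents. Section 5 discusses monitoring at fixed stakes, and Section 6 concludes. The Appendix contains the proofs not given in the text.

## 2 A Model of Insurance with Claim-Contingent Contracts

**Model Assumptions**

**Assumption A1:**

*(i) An insuree has utility $-\exp(-a\,\cdot)$ over final wealth.*

*(ii) His type $\tau=(\theta,a)$ has a positive, continuously differentiable density $f$ on $\mathcal T=[\underline\theta,\overline\theta]\times[\underline a,\overline a]\subset\mathbb R^2_{++}$.*

*(iii) Given $\tau$, his number $J$ of accidents is Poisson with mean $n\theta$.*

*(iv) The damages $D_1,\ldots,D_J$ are i.i.d., independent of $(J,\tau)$, with a distribution $H$ that has a positive density on $[0,\overline d]$.*

We maintain A1 throughout. APV consider $n=1$. A larger $n$ describes, for instance, a fleet of vehicles.

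A history consists of $J$, the damages and an independent lottery run by the insurer. We write $P_\theta$ for its law, for any $\theta>0$, and $\mathrm E_\theta$ for the corresponding expectation. The symbol $\mathrm E$ refers to the distribution of types, damages or the lottery, as appropriate.

A *contract* is a real measurable function $x$ of the history. It gives the insuree's total outlay, that is, the premium plus damages less indemnities. No insurance corresponds to $x=S\equiv\sum_jD_j$. A premium-deductible contract is $x=t+\sum_j\min\{D_j,dd\}$. The certainty equivalent of the outlay is
$$C(x;\tau)=\frac1a\log \mathrm E_\theta\, e^{ax}.$$

Define
$$\phi(a)=\mathrm E\,e^{aD},\qquad m_k(a)=\frac{e^{ak}-1}{a}=\int_0^ke^{az}dz,\qquad m(a)=\frac{\phi(a)-1}{a}=\mathrm E\,m_D(a).$$
Primes denote derivatives with respect to $a$. The Poisson generating function gives
$$C(kJ;\tau)=n\theta\, m_k(a),\qquad \pi(\tau)\equiv C(S;\tau)=n\theta\, m(a).\tag{1}$$
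Thus $\pi(\tau)$ is the willingness to pay for full insurance.

**Insurer's Optimization Problem**

A jointly measurable menu $\{x_\tau\}$ is *feasible* if, for all $\tau$ and $\hat\tau=(\hat\theta,\hat a)$ in $\mathcal T$,
$$U(\hat\tau)\equiv C(x_{\hat\tau};\hat\tau)\le C(x_\tau;\hat\tau)\quad\text{(IC)},\qquad U(\tau)\le\pi(\tau)\quad\text{(IR)}.$$
Exclusion is allowed, since $x_\tau=S$ is a contract. When the insurer knows one characteristic, (IC) applies only between types who share it.

The profit from type $\tau$ is $\mathrm E_\theta[x_\tau-S]$. Under full information the insurer would choose the constant $x_\tau=\pi(\tau)$. The *loss* of a menu is therefore
$$\mathrm E\big[\pi(\tau)-\mathrm E_\theta x_\tau\big]=\mathrm E[R+\rho],$$
where $R=\pi-U\ge0$ is the rent and $\rho=U-\mathrm E_\theta x_\tau\geq0$ is the risk premium. The *cost of private information* is the infimum of the loss over feasible menus.

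Define a probability $Q_\tau$ by $dQ_\tau/dP_\theta=e^{a(x_\tau-U(\tau))}$. With $\mathrm{KL}$ denoting relative entropy,
$$a\rho(\tau)=\mathrm{KL}(P_\theta\|Q_\tau).\tag{2}$$
We use Pinsker's inequality, the lower semicontinuity of $\mathrm{KL}$ in total variation, and the standard inequalities
$$\mathrm{KL}(P\|Q)\ge \mathrm E_Pg-\log \mathrm E_Qe^g,\qquad \mathrm{KL}(P\|Q)\ge P(A)\log\frac1{Q(A)}-h(P(A)).\tag{3}$$
Here $g$ is any bounded function, $A$ is any event, and $h\le\log2$ is the binary entropy.

Let $N=\lfloor n\theta+n^{2/3}\rfloor$ and $B_n(\tau)=Q_\tau(J\le N)$. Chebyshev's inequality gives $P_\theta(J>N)\le\epsilon_n\equiv\overline\theta n^{-1/3}$. Hence (2) and (3) imply, uniformly over types and menus,
$$a\rho\ge(1-\epsilon_n)\log(1/B_n)-o(1).\tag{4}$$

**Two Building Blocks**

The first lemma combines contracts. The second deters more risk averse mimickers.

**Lemma 1:** *Fix $\tau$, finitely many contracts $Y_i$ with finite certainty equivalents, and positive weights $w_i$ summing to one. Let*
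$$Y=\frac1a\log\sum_iw_i\,e^{a(Y_i-C(Y_i;\tau))},\qquad\Delta_i=C(Y_i;\hat\tau)-C(Y_i;\tau).$$
*Then $C(Y;\tau)=0$. If $\hat a\le a$, then*
$$C(Y;\hat\tau)\ge\frac1a\log\sum_iw_ie^{a\Delta_i}\ge\sum_iw_i\Delta_i.$$

**Lemma 2:** *For every $\eta>0$ there are contracts $Z_a$, depending only on the lottery, such that $\mathrm EZ_a\ge-\eta/a$ and $C(Z_a;\hat\tau)$ is zero if $\hat a=a$, infinite if $\hat a>a$, and at least $-\eta(1/\hat a-1/a)$ if $\hat a<a$.*

Certainty equivalents add over independent contracts, so $Z_a$ can be added to any contract that does not use the lottery.

## 3 Screening with Observed Accidents

### 3.1 Case 1: One Private Characteristic

Suppose that the insurer knows $a$. Take $k>\overline d$ and $w=m(a)/m_k(a)$. Apply Lemma 1 to the contracts $0$ and $kJ$ with weights $1-w$ and $w$, and offer $x_\tau=\pi(\tau)+Y$. Then $U=\pi$, and for $\hat a=a$,
$$C(x_\tau;\hat\tau)\ge\pi(\tau)+wn(\hat\theta-\theta)m_k(a)=\pi(\hat\tau).$$
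The menu is feasible. Since $Y\ge a^{-1}\log(1-w)$, its loss tends to zero as $k\to\infty$.

Suppose instead that the insurer knows $\theta$, and offer $x_\tau=\pi(\tau)+Z_a$. Because $m'$ is bounded away from zero, Lemma 2 shows that this menu is feasible for small $\eta$. Its loss is at most $\eta/\underline a$. We have proved the following.

**Proposition 1:** *Suppose that all accidents are observed and that the insurer knows either $\theta$ or $a$. Then the cost of private information is zero for every $n$.*

### 3.2 Case 2: Two Private Characteristics

Let $\mathcal L(n)$ be the cost when both characteristics are private. The first scheme above now fails. Consider a mimicker with the same willingness to pay, a higher risk and a lower risk aversion. He is not sufficiently afraid of a large and rare penalty.

To deter him, the surcharge $k$ should be no more sensitive to risk aversion than the uninsured damage is. This suggests defining $k(a)$ and $q(a)$ by
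$$\frac{m_k'(a)}{m_k(a)}=\frac{m'(a)}{m(a)}\ \text{ at }k=k(a),\qquad q(a)=1-\frac{m(a)}{m_{k(a)}(a)}.\tag{5}$$
Equivalently, the distribution with mass $q(a)$ at $0$ and mass $1-q(a)$ at $k(a)$ has a moment generating function tangent to $\phi$ at $a$. Also let
$$k_-(a)=\frac{\log\phi(a)}a,\qquad \gamma(v)=e^v-1-v,\qquad b(v,a)=v(\phi(a)-1)-a^2m'(a).$$

**Lemma 3:** *Equation (5) has a unique solution, which is continuous in $a$, with $k_-(a)<k(a)<\overline d$ and $0<q(a)<1$. The function $k_-$ has a positive derivative, and $m/m_{\overline d}$ has a negative one. At $v=ak(a)$ we have $b(v,a)=(1-q(a))\gamma(v)$.*

We first bound the cost from above. For $n>2$, choose slopes and weights
$$(k_0,k_1,k_2,k_3)=\big(0,\ k_-(a),\ k(a),\ \overline d\big),$$
$$w_0=(1-\tfrac2n)q(a),\qquad w_2=(1-\tfrac2n)(1-q(a)),\qquad w_1=w_3=\tfrac1n.$$
Consider the contracts
$$x_\tau=\pi(\tau)+\max_{0\le i\le3}\Big\{k_iJ-n\theta\, m_{k_i}(a)+\frac1a\log w_i\Big\}.\tag{6}$$
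For large $n$, the outlay is flat until $J$ reaches a threshold above its mean. Each further accident then costs at most $\overline d$.

**Lemma 4:** *Offer all the contracts (6) and let each insuree choose. This yields a feasible menu. Uniformly in the insuree's type $\hat\tau$, the index $\tau$ of his contract satisfies $|\tau-\hat\tau|=O(n^{-1}\log n)$ and*
$$\pi(\hat\tau)-\mathrm E_{\hat\theta}\,x_\tau\le\frac1{\hat a}\log\frac1{q(\hat a)}+o(1).$$

The lower bound must cover all menus, including those with discontinuous rents. It rests on the following integrated envelope condition. The condition uses only deviations by types with higher risk and lower risk aversion.

**Lemma 5:** *Let $v>0$, and let $\psi\ge0$ be continuously differentiable with compact support in the interior of $\mathcal T$. There is a constant $K$, depending only on $(v,\psi,f)$, such that every feasible menu satisfies*
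$$\int\psi\,\mathrm{KL}(Q_\tau\|P_{\theta e^v})\,d\tau\le n\int\psi\,\theta\,[\gamma(v)-b(v,a)]\,d\tau+K\,\mathrm E[R].\tag{7}$$
*This holds for any damage distribution on $[0,\overline d]$.*

Take menus whose loss is at most $\mathcal L(n)+1/n$. By Lemma 4, their expected rents are bounded. Pass to a subsequence along which $\mathcal L(n)$ tends to its lower limit and $B_n$ converges weak-* in $L^\infty(\mathcal T)$ to some $B$.

Markov's inequality applied to $e^{-vJ}$ gives
$$P_{\theta e^v}(J\le N)\le\exp\{-n\theta\gamma(v)+vn^{2/3}\}.$$
Hence (3) yields $\mathrm{KL}(Q_\tau\|P_{\theta e^v})\ge n\theta\gamma(v)B_n-o(n)$, uniformly in $\tau$. Divide (7) by $n$ and take limits. As $\psi$ is arbitrary,
$$B(\tau)\le1-b(v,a)/\gamma(v)$$
almost everywhere, simultaneously for all rational $v>0$. Letting $v$ tend to $ak(a)$, Lemma 3 gives $B\le q(a)$ almost everywhere.

Convexity implies $\log(1/B_n)\ge\log(1/q)+1-B_n/q$. Inserting this in (4) and taking expectations gives
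$$\liminf_{n\to\infty}\mathcal L(n)\ge \mathrm E\Big[\frac1a\Big(\log\frac1{q(a)}+1-\frac B{q(a)}\Big)\Big]\ge\mathrm E\Big[\frac1a\log\frac1{q(a)}\Big].$$
This matches Lemma 4.

Lemma 5 also applies at a fixed $n$. Suppose that a sequence of feasible menus has losses tending to zero. Then $\mathrm E[R]\to0$. By (2) and Pinsker's inequality, along a subsequence $Q_\tau\to P_\theta$ in total variation for almost every $\tau$. We have $\mathrm{KL}(P_\theta\|P_{\theta e^v})=n\theta\gamma(v)$. Lower semicontinuity, Fatou's lemma and (7) therefore give $\int\psi\,\theta\, b(v,a)\,d\tau\le0$ for all $\psi$ and $v$. This contradicts $b(ak(a),a)>0$.

We have established our main result.

**Proposition 2:** *Suppose that all accidents are observed and that both characteristics are private. Then $\mathcal L(n)>0$ for every $n$, and*
$$\lim_{n\to\infty}\mathcal L(n)=\mathrm E\Big[\frac1a\log\frac1{q(a)}\Big],$$
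*where $q$ is given by (5). The deterministic contracts (6) attain this limit.*

The limit depends on $f$ only through the marginal distribution of $a$. It does not vanish when the support of $a$ shrinks to a point $a_0$. Instead it tends to $a_0^{-1}\log(1/q(a_0))$, whereas the cost is zero when $a_0$ is known. In this order of limits, an arbitrarily small uncertainty about risk aversion has a cost bounded away from zero.

As $a\to0$, (5) gives $k(a)\to\mathrm E[D^2]/\mathrm E[D]$ and $q(a)\to\mathrm{Var}(D)/\mathrm E[D^2]$. With uniform damages and small risk aversion, the limiting cost is about $(\log4)\,\mathrm E[1/a]$.

Lemma 4 shows that bunching disappears in the limit. The chosen contract reveals both characteristics up to an error $O(n^{-1}\log n)$.

Now consider *per-accident* contracts $t+\sum_jr(D_j)$ with $r$ bounded. They include deductibles, coinsurance and linear experience rating. Multiplying $t$ and $n$ by the same factor multiplies every certainty equivalent and the loss by that factor. Together with $\mathcal L(1)>0$, this gives the following.

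**Corollary 1:** *If both characteristics are private and only per-accident contracts are offered, the infimum of the loss equals $cn$ for some $c>0$.*

Hence deductible menus, though supported under symmetric information by Arrow (1963), are not optimal here when exposure is large.

## 4 Screening with Concealable Accidents

As APV emphasize, an insurer may learn only of those accidents that are reported. We now let the insuree choose which accidents to report. He does so at the end of the period, before the lottery is drawn. He pays for omitted accidents himself and cannot invent or inflate any.

Let $x_\tau$ be the outlay resulting from the contract and the optimal reporting rule of type $\tau$. Others can copy both, so (IC) and (IR) remain necessary. The insuree can also omit his last accident and then report as if it had not occurred. Thus $X_\tau=\mathrm E[e^{ax_\tau}\mid\text{accidents}]$ satisfies
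$$X_\tau(D_1,\ldots,D_j,D)\le e^{aD}X_\tau(D_1,\ldots,D_j).\tag{8}$$
Conversely, suppose that a contract is a function of reported total damage with slope at most one, plus a lottery. Then full reporting is optimal for every type.

### 4.1 Case 3: Known Risk Aversion

Under (8), a small risk premium requires the rent to increase with risk.

**Lemma 6:** *Suppose that (8) and (IR) hold, and that (IC) holds between types with the same $a$. Then $R(\cdot,a)$ is Lipschitz. For large $n$ and almost every $\theta$, its derivative satisfies $R_\theta\ge0$ and*
$$a\theta R_\theta+e_n\ge\big(n\theta\phi(a)-N\big)B_n,$$
*where $e_n>0$ tends to zero and depends on neither the type nor the menu.*

Fix $a$, and let $F(\cdot|a)$ and $f(\cdot|a)$ be the conditional distribution function and density of $\theta$. Put $z=aR_\theta+e_n/\theta>0$. Integration by parts, (4) and Lemma 6 give
$$\mathrm E[a(R+\rho)\mid a]\ge(1-\epsilon_n)\int\Big[(1-F)z+f\log\frac{n(\phi(a)-1)}{z}\Big]d\theta-o(1),$$
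where $F$ and $f$ are conditional on $a$. The integrand is smallest at $z=f/(1-F)$. Moreover, $\int f\log(1-F)\,d\theta=-1$ and $\epsilon_n\log n\to0$. The loss is therefore at least $\mathcal E(n)-o(1)$, where
$$\mathcal E(n)=\mathrm E\Big[\frac1a\log\frac{n(\phi(a)-1)}{f(\theta|a)}\Big].\tag{9}$$

To attain this bound, let $G(p|a)=\Pr[\theta m(a)>p\mid a]$. Fix $\varepsilon>0$ and define
$$r(p,a)=\varepsilon p+\log\frac{1+\varepsilon}{\varepsilon+G(p|a)}.$$
Evaluate $r$ and its derivative $r_p$ at $p=\theta m(a)$, using one-sided derivatives within the support at its ends. Put $\sigma=r_p/(an)$, which lies in $(0,1)$ for large $n$, and offer
$$x_\tau=\pi(\tau)-\frac ra+\frac1a\log\Big[\sigma+(1-\sigma)e^{a(S-\pi(\tau))}\Big].\tag{10}$$
This is a smoothed version of full insurance up to an aggregate limit. Its slope in $S$ lies in $(0,1)$, and by Lemma 1 it leaves the rent $r/a>0$.

**Lemma 7:** *For large $n$ and all $\tau,\hat\tau$ with $\hat a\le a$, the contracts (10) satisfy*
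$$C(x_\tau;\hat\tau)\ge\pi(\hat\tau)-\frac1a\,r\big(\hat\theta m(\hat a),a\big).$$
*The same is true if $r(p,a)=p$ is used throughout.*

Taking $\hat a=a$ shows that (10) is feasible when $a$ is known. We have $r_p\ge f(\theta|a)/[m(a)(\varepsilon+G)]$. Consequently,
$$\pi(\tau)-\mathrm E_\theta x_\tau\le\frac{r+\log(1/\sigma)}a\le\frac1a\Big[\log\frac{n(\phi(a)-1)}{f(\theta|a)}+\varepsilon(1+p)\Big].\tag{11}$$
Since $\varepsilon$ is arbitrary, we obtain the next proposition.

**Proposition 3:** *Suppose that accidents can be concealed and that the insurer knows $a$. Then the cost of private information is $\mathcal E(n)+o(1)$.*

Given $a$, the variable $a\pi(\tau)$ has density $f(\theta|a)/[n(\phi(a)-1)]$. Thus (9) is the mean of risk tolerance times the conditional differential entropy of $a\pi(\tau)$.

### 4.2 Case 4: Private Risk Aversion

The lower bound (9) still applies. We show that it remains exact under a dependence condition.

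**Assumption A2:** *For every $p$, $G(p|a)$ is nondecreasing in $a$.*

Since $m$ is increasing, A2 holds if $\theta$ and $a$ are independent, or if $\theta$ is stochastically increasing in $a$. Cohen and Einav (2007) estimate a positive correlation between risk and risk aversion.

Add $Z_a$ to (10), with $\eta\le\varepsilon\underline\theta m(\underline a)$. Types with $\hat a>a$ never choose this contract. For $\hat a\le a$, let $\hat p=\hat\theta m(\hat a)$. Under A2 we have $r(\hat p,\hat a)\ge r(\hat p,a)\ge\eta$. By Lemmas 2 and 7, the rent from mimicking $\tau$ is at most
$$\frac{r(\hat p,a)}a+\eta\Big(\frac1{\hat a}-\frac1a\Big)\le\frac{r(\hat p,\hat a)}{\hat a}.$$
The right-hand side is the mimicker's own rent, so the menu is feasible. The lottery adds at most $\eta/a$ to (11).

Without A2, the same argument applies with $r(p,a)=p$ and $\eta\le\underline\theta m(\underline a)$. The loss is then at most $\mathrm E[(p+\log(an)+\eta)/a]$.

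**Proposition 4:** *Suppose that accidents can be concealed and that both characteristics are private. Then the cost of private information is $\mathrm E[1/a]\log n+O(1)$. Under A2 it is $\mathcal E(n)+o(1)$.*

Under A2, the privacy of risk aversion adds nothing to the cost in the limit. In Section 3, by contrast, it is responsible for the entire cost.

## 5 Discussion: Monitoring at Fixed Stakes

A large exposure increases the stakes as well as the insurer's information. Under CARA, the insuree then cares mostly about extreme histories. For instance, the aggregate limit in (10) exceeds the premium by only about the rent. It is useful to know whether the contrast between Cases 1 and 2 survives when the stakes are held fixed.

Set exposure to one, as in APV, and let all accidents be observed. Suppose that the insurer also records harmless incidents, such as near misses. Their number is an independent Poisson variable with mean $(n-1)\theta$. Formally, this is the model of Section 3 with damage distribution $(1-\frac1n)\delta_0+\frac1nH$. We keep $\phi$, $m$ and $b$ for the original $H$, so that $\pi(\tau)=\theta m(a)$ does not depend on $n$.

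If either characteristic is known, the proof of Proposition 1 shows that the cost is zero. Let $\mathcal M(n)$ be the cost when both are private. For $v>0$ define
$$\alpha=\frac{v}{\theta\gamma(v)},\qquad\beta=\frac{a^2m'(a)}{ve^v-e^v+1}.$$
Both $\alpha$ and $\beta(e^v-1)$ decrease strictly from $\infty$ to $0$ as $v$ increases. Hence a unique $v=v(\tau)$, continuous in $\tau$, solves
$$\alpha+\beta(e^v-1)=\phi(a)-1.\tag{12}$$

**Proposition 5:** *In the monitoring model with both characteristics private,*
$$\lim_{n\to\infty}n\mathcal M(n)=\mathrm E\Big[\frac1a\Big(\frac{\theta\alpha^2}2+\beta\Big)\Big],$$
*where $\alpha$ and $\beta$ are evaluated at the solution of (12).*

The two terms correspond to two parts of the contracts built in the proof. The first is a small charge, about $\alpha/(an)$, for every recorded incident. The second is a surcharge $v/a$ per incident beyond a threshold. As in Case 2, private risk aversion selects a finite surcharge.

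## 6 Conclusion

The number of claims can remove bunching for the insurer, but not for free. With observed accidents, either characteristic alone can be elicited at an arbitrarily small cost. Together they have a positive cost, whose limit is determined by risk aversion and the damage distribution. Concealment makes the cost grow logarithmically with exposure, while per-accident pricing makes it grow linearly.

Our formulas are asymptotic, and we do not find the optimal menu at a given exposure. We also leave open the bounded term in Proposition 4 when A2 fails. Finally, the upper bounds in Propositions 4 and 5, and in Proposition 1 with known risk, use unbounded lotteries. Those in Propositions 2 and 3 use no lottery.

## Appendix

**Proof of Lemma 1:** The equality is immediate. Let $s=\hat a/a\le1$ and $\|W\|_s=(\mathrm E_{\hat\theta}W^s)^{1/s}$. Then $e^{aC(x;\hat\tau)}=\|e^{ax}\|_s$ for every contract $x$. For $s\le1$, the reverse Minkowski inequality says that $\|\cdot\|_s$ is superadditive on nonnegative variables. This gives the first inequality. The second is Jensen's inequality. $\Box$

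**Proof of Lemma 2:** Take a variable with density proportional to $z^{-2}(\log z)^{-3}$ on $[e,\infty)$, and rescale it to obtain $W$ with mean one. Then $\mathrm E[W\log W]<\infty$, while $\mathrm EW^s=\infty$ for $s>1$.

Let $\zeta=1-\delta+\delta W$. By convexity, $\mathrm E[\zeta\log\zeta]\le\delta\,\mathrm E[W\log W]$. Also $\log\zeta\ge\log(1-\delta)$. For small $\delta$, therefore, $\mathrm E[\zeta\log\zeta]\le\eta$ and $\mathrm E\log\zeta\ge-\eta$.

Put $Z_a=a^{-1}\log\zeta$. Only the case $s=\hat a/a<1$ remains. Jensen's inequality under the probability with density $\zeta$ gives
$$\log\mathrm E\zeta^s\ge(s-1)\mathrm E[\zeta\log\zeta]\ge-(1-s)\eta.$$
Dividing by $\hat a$ gives the result. $\Box$

**Proof of Lemma 3:** The ratio $\ell(k)=m_k'(a)/m_k(a)$ is the mean of the density proportional to $e^{az}$ on $[0,k]$. It is continuous and increases strictly from zero. Moreover,
$$\frac{m'}{m}=\frac{\mathrm E[m_D\,\ell(D)]}{\mathrm E[m_D]}\in\big(0,\ell(\overline d)\big).$$
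This proves existence, uniqueness and continuity of $k(a)\in(0,\overline d)$. It also shows that $(m/m_{\overline d})'<0$.

Strict Jensen's inequality gives $a\phi'=\mathrm E[e^{aD}\log e^{aD}]>\phi\log\phi$, which means $k_-'>0$. Differentiating the identity $m(a)=m_{k_-(a)}(a)$ then gives $m'/m>\ell(k_-)$. Hence $k_-<k(a)$ and $0<q<1$.

Finally, at $v=ak(a)$, (5) reads
$$\phi-1=(1-q)(e^v-1),\qquad a^2m'=(1-q)(ve^v-e^v+1).$$
Substitution gives $b=(1-q)\gamma(v)$. $\Box$

**Proof of Lemma 4:** The function $C(x_\tau;\hat\tau)$ is continuous on the compact set $\mathcal T^2$, so a measurable optimal choice exists. Bounding the maximum of exponentials by their sum and using (1) gives $C(x_{\hat\tau};\hat\tau)\le\pi(\hat\tau)$. Thus the menu of chosen contracts is feasible.

Let $\hat\tau$ choose $x_\tau$, with slopes $k_i$ and weights $w_i$. Put
$$\Delta=\pi(\hat\tau)-\pi(\tau),\qquad\Delta_i=n\hat\theta\,m_{k_i}(\hat a)-n\theta\,m_{k_i}(a),$$
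so that $\Delta_0=0$. All estimates below are uniform in $\hat\tau$. Since $C(x_\tau;\hat\tau)\le\pi(\hat\tau)$, keeping a single term in (6) gives
$$\Delta\ge\Delta_i-O(\log n),\qquad i=0,\ldots,3.\tag{A.1}$$

*Step 1: $\hat a$ is close to $a$.* Suppose that $\hat a\le a$. Since $m=m_{k_-}$ and $\partial m_k/\partial k\ge1$,
$$\Delta_1=\Delta+n\hat\theta\big[m_{k_-(a)}(\hat a)-m_{k_-(\hat a)}(\hat a)\big]\ge\Delta+n\hat\theta\,[k_-(a)-k_-(\hat a)].$$
Suppose instead that $\hat a>a$, and let $\overline w=m/m_{\overline d}\in(0,1)$. Then
$$\overline w(a)\Delta_3+(1-\overline w(a))\Delta_0=\Delta+n\hat\theta\,m_{\overline d}(\hat a)\,[\overline w(a)-\overline w(\hat a)].$$
In both cases, (A.1) and Lemma 3 give $|\hat a-a|=O(n^{-1}\log n)$.

*Step 2: $\Delta$ tends to zero.* Write $q=q(a)$ and $k=k(a)$. By (5), the functions $(1-q)m_k(\cdot)$ and $m(\cdot)$ are tangent at $a$. Hence
$$(1-q)\Delta_2=\Delta+O\big(n(\hat a-a)^2\big)=\Delta+o(1).$$
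Let $A=\{J\le n\hat\theta(1+e^{\hat ak})/2\}$. In (6), keep the term $i=0$ on $A$ and the term $i=2$ on its complement. This gives
$$e^{\hat a\Delta}\ge\mathrm E_{\hat\theta}\,e^{\hat a(x_\tau-\pi(\tau))}\ge w_0^{\hat a/a}P_{\hat\theta}(A)+w_2^{\hat a/a}e^{\hat a\Delta_2}P_{\hat\theta e^{\hat ak}}(A^c).$$
Both probabilities tend to one by Chebyshev's inequality. Therefore
$$q\,e^{-\hat a\Delta}+(1-q)\,e^{\hat a\Delta q/(1-q)}\le1+o(1).$$
The left-hand side is strictly convex in $\Delta$, with minimum $1$ at $\Delta=0$. Since $q$ stays in a compact subset of $(0,1)$, we obtain $\Delta=o(1)$. Together with Step 1, this gives $|\hat\theta-\theta|=O(n^{-1}\log n)$.

Finally, for every history,
$$x_\tau\ge\pi(\tau)+a^{-1}\log w_0=\pi(\hat\tau)+\hat a^{-1}\log q(\hat a)+o(1).\qquad\Box$$

**Proof of Lemma 5:** We may assume that $\mathrm E[R]<\infty$. For small $\delta>0$, let $\tau_\delta=(\theta e^{v\delta},a(1-\delta))$. It belongs to $\mathcal T$ whenever $\psi(\tau)>0$. Let
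$$\Lambda=dP_{\theta e^v}/dP_\theta=\exp\{vJ-n\theta(e^v-1)\}.$$
Then $dP_{\theta e^{v\delta}}/dP_\theta=c_\delta\Lambda^\delta$ for a constant $c_\delta$.

For a contract $x$ with $C(x;\tau)<\infty$, put $L=e^{a(x-C(x;\tau))}$ and $dQ=L\,dP_\theta$. Then
$$a(1-\delta)\,[C(x;\tau_\delta)-C(x;\tau)]=\log c_\delta-\delta\,I_\delta(Q),\tag{A.2}$$
where $I_\delta(Q)=-\delta^{-1}\log\mathrm E_Q(\Lambda/L)^\delta$ is a Rényi divergence. Jensen's inequality gives $0\le I_\delta(Q)\le\mathrm{KL}(Q\|P_{\theta e^v})$.

Also $I_\delta(Q)\ge\mathrm E_Q[1-(\Lambda/L)^\delta]/\delta$. As $\delta\downarrow0$, the integrand increases to $\log(L/\Lambda)$, and it is bounded below by the integrable variable $1-\Lambda/L$. Hence $I_\delta(Q)\to\mathrm{KL}(Q\|P_{\theta e^v})$, whether or not this limit is finite.

For $x=S$, the law $Q$, denoted $Q^0$, makes accidents a Poisson process with intensity $n\theta e^{aD}H(dD)$. Thus
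$$\mathrm{KL}(Q^0\|P_{\theta e^v})=n\theta\,\mathrm E\big[e^{aD}(aD-v)-e^{aD}+e^v\big]=n\theta[\gamma(v)-b(v,a)].$$
Apply (A.2) to $S$ and to $x_\tau$, subtract, and use $U(\tau_\delta)\le C(x_\tau;\tau_\delta)$. We obtain
$$a(1-\delta)\,\frac{R(\tau_\delta)-R(\tau)}\delta\ge I_\delta(Q_\tau)-n\theta[\gamma(v)-b(v,a)].$$
Multiply by $\psi$ and integrate. The linear change of variables $\tau\mapsto\tau_\delta$ moves the difference quotient from $R$ to the smooth function $a\psi$, with a Jacobian equal to $1+O(\delta)$. Since $R\ge0$ and $f$ is bounded away from zero, the integral of the left-hand side is at most $K\,\mathrm E[R]$, uniformly in small $\delta$. Fatou's lemma completes the proof. $\Box$

**Proof of Lemma 6:** Put $\mu=n\theta\phi(a)$ and $Q_j=Q_\tau(J=j)$. Integrating (8) over damages gives
$$d_j\equiv\mu Q_j-(j+1)Q_{j+1}\ge0.$$
Under $Q_\tau$, therefore, $J$ is dominated in the likelihood ratio order by a Poisson variable with mean $\mu$. In particular, $\mathrm E_{Q_\tau}e^{\delta J}\le\exp\{\mu(e^{|\delta|}-1)\}$. By (IC),
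$$U(\theta e^\delta,a)-U(\theta,a)\le\frac1a\log\mathrm E_{Q_\tau}\exp\{\delta J-n\theta(e^\delta-1)\}.$$
Applying this at every $\theta$ and for both signs of $\delta$ shows that $U(\cdot,a)$, and hence $R(\cdot,a)$, is Lipschitz. Both sides vanish at $\delta=0$. At interior points of differentiability we thus have $a\theta U_\theta=\mathrm E_{Q_\tau}J-n\theta$. It follows that
$$a\theta R_\theta=\mu-\mathrm E_{Q_\tau}J=\sum_jd_j\ge0.$$

Fix $\kappa\in(1/\phi(\underline a),1)$ and let $N_1=\lfloor\kappa\mu\rfloor$. For large $n$, $N_1-N$ exceeds a fixed positive multiple of $n$. Define $g_j=1$ for $j\le N$, $g_j=\kappa^{j-N}$ for $N<j<N_1$, and $g_j=0$ for $j\ge N_1$. Then
$$\sum_jd_j\ge\sum_jg_jd_j=\sum_jQ_j(\mu g_j-jg_{j-1}).$$
The coefficient of $Q_j$ is at least $\mu-N$ for $j\le N$. It equals $g_{j-1}(\kappa\mu-j)\ge0$ for $N<j<N_1$. It is at least $-\mu\kappa^{N_1-N-1}$ for $j=N_1$, and it vanishes for $j>N_1$. Take $e_n=\sup_\tau\mu\kappa^{N_1-N-1}$. $\Box$

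**Proof of Lemma 7:** Fix $a$. For $0<p\le\overline\theta m(a)$, put $y=e^{anp}$ and $V(y)=ye^{-r(p,a)}$. Then
$$\frac{dV}{dy}=e^{-r}\Big(1-\frac{r_p}{an}\Big).$$
Except at $p=\underline\theta m(a)$, the derivative of this expression with respect to $p$ is
$$-e^{-r}\Big[r_p\Big(1-\frac{r_p}{an}\Big)+\frac{r_{pp}}{an}\Big].$$
It is negative for large $n$, uniformly in $(p,a)$, because $r_p\ge\varepsilon$ while $r_p$ and $r_{pp}$ are bounded. At $p=\underline\theta m(a)$, $r_p$ jumps up, so $dV/dy$ jumps down. Hence $V$ is concave. It is also concave when $r(p,a)=p$.

Let $y=e^{a\pi(\tau)}$ and $\hat y=e^{a\pi(\hat\tau)}$. Since $\hat a\le a$, the point $\hat y$ belongs to the domain of $V$. Lemma 1, applied to the contracts $0$ and $S$, gives
$$e^{aC(x_\tau;\hat\tau)}\ge e^{-r}[\sigma y+(1-\sigma)\hat y]=V(y)+\frac{dV}{dy}(y)\,(\hat y-y)\ge V(\hat y).$$
Taking logarithms gives the result. $\Box$

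**Proof of Proposition 5:** Here $J$ counts accidents and harmless incidents together. All estimates are uniform in the types.

*Upper bound.* Fix $\varepsilon\in(0,1)$, and take $v,\alpha,\beta$ from (12). Let
$$k_1=n^{-1/2},\quad w_1=n^{-2},\qquad k_2=v/a,\quad w_2=(1-\varepsilon)\beta/n,\qquad w_0=1-w_1-w_2.$$
Put $M(\cdot)=n\sum_{i=0}^2w_im_{k_i}(\cdot)$, and choose $k_0$ so that $M(a)=m(a)$. By (12), $nk_0\to\alpha_\varepsilon/a$, where
$$\alpha_\varepsilon=\alpha+\varepsilon\beta(e^v-1)\in(0,am(a)).$$
Form $Y$ from the contracts $k_iJ$ as in Lemma 1. Offer $x_\tau=\pi(\tau)+Y+Z_a$ with $\eta=n^{-2}$. Then $U=\pi$, and types with $\hat a>a$ do not mimic $\tau$.

We have $M'(a)\to(1-\varepsilon)m'(a)$, and $M''$ is bounded. There is therefore $\delta>0$ such that, for large $n$,
$$M(\hat a)\ge m(\hat a)+\delta(a-\hat a)\qquad\text{whenever }a-\delta\le\hat a\le a.$$
For these types, Lemmas 1 and 2 give
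$$C(x_\tau;\hat\tau)\ge\hat\theta M(\hat a)-\eta(1/\hat a-1/a)\ge\pi(\hat\tau).$$

For $\hat a<a-\delta$, there is a fixed $\delta_1>0$ such that
$$\pi(\hat\tau)-\pi(\tau)\le(\hat\theta-\theta)m(a)-\delta_1.$$
Keeping only the term $i=0$, or only the term $i=1$, in Lemma 1 gives
$$C(x_\tau;\hat\tau)-\pi(\tau)\ge\max\Big\{(\hat\theta-\theta)\frac{\alpha_\varepsilon}a-o(1),\ \sqrt n\,(\hat\theta-\theta)-O(\log n)\Big\}.$$
For large $n$, the first bound establishes (IC) when $\hat\theta-\theta\le\delta_1/(2m(\overline a))$. The second establishes it otherwise. The menu is thus feasible.

Since $Y\ge k_0J-n\theta m_{k_0}(a)+a^{-1}\log w_0$, the loss from type $\tau$ is at most
$$n\theta\,[m_{k_0}(a)-k_0]-\frac{\log w_0}a+\frac\eta a=\frac{\theta\alpha_\varepsilon^2/2+(1-\varepsilon)\beta+o(1)}{an}.$$
Let $n\to\infty$ and then $\varepsilon\to0$.

*Lower bound.* Take menus with loss at most $\mathcal M(n)+n^{-2}$. By the upper bound, $\mathrm E[R+\rho]=O(1/n)$. Fix $v,s>0$ with $s\gamma(v)<1$, and choose $c\in(\gamma(v),1/s)$. Let
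$$W=v(J-n\theta),\qquad\widetilde W=\min\{W,cn\theta\}.$$
Then $\widetilde W$ is bounded, and $dP_{\theta e^v}/dP_\theta=e^{W-n\theta\gamma(v)}$. Consequently,
$$\mathrm E_\theta e^{W-\widetilde W}\le1+e^{-n\theta(c-\gamma(v))}=1+o(1).$$
The first inequality in (3), with $g=-\widetilde W$, gives
$$\mathrm E_{Q_\tau}\widetilde W\ge n\theta\gamma(v)-\mathrm{KL}(Q_\tau\|P_{\theta e^v})-o(1).\tag{A.3}$$

Next put $y=s\widetilde W/(n\theta)\le sc<1$. Apply (3) to (2) with $g=\log(1-y)$, and use $-\log u\ge1-u$. This gives
$$a\rho\ge\mathrm E_\theta\log(1-y)+\mathrm E_{Q_\tau}y.$$
On $(-\infty,sc]$ we have $\log(1-y)\ge-y-y^2/2-K|y|^3$ for a constant $K$. Furthermore,
$$\mathrm E_\theta y\le0,\qquad\mathrm E_\theta y^2\le\frac{s^2v^2}{n\theta},\qquad\mathrm E_\theta|y|^3=O(n^{-3/2}).$$
Combining these bounds with (A.3) yields
$$na\rho\ge\frac s\theta\big[n\theta\gamma(v)-\mathrm{KL}(Q_\tau\|P_{\theta e^v})\big]-\frac{s^2v^2}{2\theta}-o(1).$$
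In the present model, Lemma 5 holds with $b/n$ in place of $b$. Applying it to $\psi/\theta$ and using $\mathrm E[R]\to0$, we obtain
$$\liminf_{n\to\infty}\int\psi\,na\rho\,d\tau\ge\int\psi\Big[s\,b(v,a)-\frac{s^2v^2}{2\theta}\Big]d\tau.\tag{A.4}$$

The measures $na\rho\,d\tau$ have bounded mass. Take a subsequence along which $n\mathcal M(n)$ tends to its lower limit and these measures converge weakly. By (A.4), the density of the absolutely continuous part of their limit is almost everywhere at least the bracket in (A.4), simultaneously for all admissible rational pairs $(s,v)$.

Let $v$ tend to the solution of (12) and $s$ to $1/\gamma(v)$. At these values, $sv=\theta\alpha$ and $b=v\alpha+\beta\gamma(v)$. The bracket therefore equals $\theta\alpha^2/2+\beta$. Integrating against the continuous function $f/a$ gives the required lower bound. $\Box$

## References

**Arnott, R.** and **J. Stiglitz** (1988): "Randomization with Asymmetric Information," *RAND Journal of Economics*, 19, 344–362.

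**Arrow, K.** (1963): "Uncertainty and the Welfare Economics of Medical Care," *American Economic Review*, 53, 941–973.

**Aryal, G., I. Perrigne** and **Q. Vuong** (2016): "Identification of Insurance Models with Multidimensional Screening," arXiv:1508.02919.

**Aryal, G., I. Perrigne, Q. Vuong** and **H. Xu** (2024): "Econometrics of Insurance with Multidimensional Types," arXiv:2410.08416.

**Chade, H., V. Marone, A. Starc** and **J. Swinkels** (2022): "Multidimensional Screening and Menu Design in Health Insurance Markets," NBER Working Paper.

**Chade, H.** and **E. Schlee** (2012): "Optimal Insurance with Adverse Selection," *Theoretical Economics*, 7, 571–607.

**Cohen, A.** and **L. Einav** (2007): "Estimating Risk Preferences from Deductible Choice," *American Economic Review*, 97, 745–788.

**Crémer, J.** and **R. McLean** (1988): "Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions," *Econometrica*, 56, 1247–1257.

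**Dionne, G.** and **P. Lasserre** (1985): "Adverse Selection, Repeated Insurance Contracts and Announcement Strategy," *Review of Economic Studies*, 52, 719–723.

**Frick, M., R. Iijima** and **Y. Ishii** (2023): "Monitoring with Rich Data," working paper.

**Gershkov, A., B. Moldovanu, P. Strack** and **M. Zhang** (2023): "Optimal Insurance: Dual Utility, Random Losses, and Adverse Selection," *American Economic Review*, 113, 2581–2614.

**Ghossoub, M., B. Li** and **B. Shi** (2025): "Optimal Insurance in a Monopoly: Dual Utilities with Hidden Risk Attitudes," arXiv:2504.01095.

**Han, X.** and **B. Li** (2026): "Optimal Insurance Menu Design under the Expected-Value Premium Principle," arXiv:2604.15881.

**Hosios, A.** and **M. Peters** (1989): "Repeated Insurance Contracts with Adverse Selection and Limited Commitment," *Quarterly Journal of Economics*, 104, 229–253.

**Miller, N., A. Wagner** and **R. Zeckhauser** (2013): "Solomonic Separation: Risk Decisions as Productivity Indicators," *Journal of Risk and Uncertainty*, 46, 265–297.

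**Mirrlees, J.** (1999): "The Theory of Moral Hazard and Unobservable Behaviour: Part I," *Review of Economic Studies*, 66, 3–21.

**Riordan, M.** and **D. Sappington** (1988): "Optimal Contracts with Public Ex Post Information," *Journal of Economic Theory*, 45, 189–199.

**Robbins, H.** (1970): "Statistical Methods Related to the Law of the Iterated Logarithm," *Annals of Mathematical Statistics*, 41, 1397–1409.

**Stiglitz, J.** (1977): "Monopoly, Non-linear Pricing and Imperfect Information: The Insurance Market," *Review of Economic Studies*, 44, 407–430.
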